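\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,framed}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Dt}{\widetilde D}
\newcommand{\hbeta}{\widehat\beta}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\SE}{\widehat{\mathrm{SE}}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\nw}{n_w}
\newcommand{\onevec}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bf Student's Test Survives Bias That Its Standard Error Absorbs: Outcome-Free Certificates for TWFE Inference}
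\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A biased Gaussian estimator can be tested with Student critical values if its squared standard error estimates its mean squared error. Let $L$ be Gaussian and let $R$ be an independent Gaussian vector whose covariance has effective rank at least $\nu>2$. Their means are arbitrary. We prove that $\E L^2\le\E\|R\|^2$ implies $\Pp(|L|>z\|R\|)\le\Pp(|t_\nu|>z)$ whenever $z^2\ge3\nu/(\nu-2)$. For integer $\nu$ this range is exact, and it covers $5\%$ tests from three degrees of freedom onward. A second version allows $L$ and $R$ to be correlated. In two-way fixed-effects (TWFE) regression, treatment-effect heterogeneity both biases the coefficient and inflates the clustered standard error. The largest ratio of the two effects is a design statistic $\kappa$. The inequality turns $\kappa$ into a finite-sample size guarantee that needs no pilot estimate and no bound on the magnitude of heterogeneity. With many clusters, and without normality, the conventional $5\%$ test is uniformly valid over a class of effects if and only if $\kappa\le1$. The castle-doctrine design has $\kappa<0.66$ for arbitrary state-specific effects. For unrestricted group-time effects, every design with three or more adoption dates has size one, and we give a standard error that restores validity.
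\end{abstract}

\section{Introduction}\label{sec:intro}

Under staggered adoption and heterogeneous effects, the TWFE coefficient is generally biased for the average effect on the treated (ATT). A reader of a TWFE table therefore needs to know whether the printed confidence interval still covers that target.

\citet{Halkiewicz} poses this as a certification problem. In a many-cluster experiment with bounded local heterogeneity, the $t$-statistic is shifted by at most the product of a design exposure $\Gamma$ and a standardized magnitude of heterogeneity. His procedure estimates the magnitude and certifies the test when an upper confidence bound is small. Such a certificate depends on the outcome, can itself be wrong, and relies on large cohorts. He leaves its extension to a finite number of clusters open.

One effect vanishes in that experiment. Heterogeneity omitted from the regression stays in the residuals and raises the clustered standard error. With fifty clusters this inflation can exceed the bias. Both are proportional to the magnitude of heterogeneity, so their ratio does not depend on it. This suggests that some designs protect their own inference at every magnitude.

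To prove this, one must show that an inflated standard error really offsets bias. That is not automatic. The standard error is random, its law is a noncentral quadratic form with unequal weights, and matching second moments says little about a tail probability. The offset does in fact fail at small critical values.

This paper makes three contributions. First, it proves a Student inequality for biased estimators (Theorem~\ref{thm:main}). If an independent Gaussian quadratic variance estimator is not downward biased for the \emph{mean squared error}, then the Student tail bounds the rejection probability beyond an explicit and sharp cutoff. The degrees of freedom depend only on the noise, and the biases can be of any size. Theorem~\ref{thm:corr} allows correlation between estimator and standard error. Neither result is specific to panels.

Second, it uses the inequality to certify the conventional clustered TWFE test with finitely many clusters, singleton cohorts included, uniformly over a linear class of effects (Theorem~\ref{thm:finite}). The class enters through one number, $\kappa_S$, computed from adoption dates.

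Third, it shows that this number is the right one. It determines the limiting worst-case size without normality and under arbitrary serial dependence, and $\kappa_S\le1$ is necessary and sufficient for validity (Theorem~\ref{thm:limit}). Proposition~\ref{prop:kappa} identifies a class for which no critical value works, and Proposition~\ref{prop:repair} modifies the standard error to cover it. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Relation to the literature}

The weighting bias is due to \citet{dCdH} and \citet{GoodmanBacon}; \citet{CS} and \citet{BJS} give estimators that avoid it. \citet{Halkiewicz} and \citet{HalkiewiczAlexeev} determine how much heterogeneity a conventional test tolerates. The former observes that residual heterogeneity enlarges the classical variance estimate, and uses this to discard it from an upper bound. \citet{KwonSun} construct bias-aware intervals from a prior bound on the variance of effects. That heterogeneity makes robust variances conservative is well known \citep{AAIW}. We quantify how much bias this conservativeness offsets. Degrees of freedom computed from the design appear, as approximations for correctly specified models, in \citet{BellMcCaffrey} and \citet{ImbensKolesar}.

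Theorem~\ref{thm:main} has two known boundary cases. When all means are zero it is an inequality of the type proved by \citet{Hajek}, which \citet{Lawton} extended to bounds on power. When the denominator is a known constant, it concerns a biased normal estimator divided by its root mean squared error. That case is tabulated by \citet{Cochran} and studied by \citet{KaplanLiu}, who find numerically that coverage is preserved at confidence levels above $91.7\%$. This is the limit $z^2\ge3$ of our threshold. The same constant arises for unbiased observations with unequal variances \citep{BakirovSzekely,IbragimovMuller}. We know of no earlier result with a biased numerator and a random, noncentral denominator that recovers the central Student bound.

Gamma laws are known to be extremal for central Gaussian quadratic forms in the tails \citep{SzekelyBakirov,Hallman}, and \citet{Bailly} bound the error of gamma approximations by Stein's method. Comparing laws through their Stein kernels is also an established technique \citep{NourdinViens}. The new ingredient here is a pointwise bound on that kernel for noncentral forms (Lemma~\ref{lem:kernel}).

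\section{Theory and diagnostic}\label{sec:theory}

\subsection{Setup and the bias-to-inflation ratio}

We use the notation of \citet{Halkiewicz}. A balanced panel has units $i=1,\dots,G$, periods $t=1,\dots,T$, and absorbing treatment $D_{it}$, with
\[
 Y_{it}=\alpha_i+\lambda_t+D_{it}\Delta_{it}+\eps_{it},\qquad \E\eps=0.
\]
The design and the effects $\Delta$ are nonrandom. The projector $M$ removes unit and time effects. Put $\Dt=MD$, $\nw=\|\Dt\|^2>0$ and $Q=M-\Dt\Dt'/\nw$, and let $d_i$ be the path of $\Dt$ for unit $i$. The estimator is $\hbeta=\Dt'Y/\nw$. On the $N_1$ treated cells let $w=\Dt/\nw$ and $u=\onevec/N_1$. The target is $\ATT=u'\Delta$.

The error scores are $S_i=d_i'\eps_i$, the residual scores are $\widehat S_i=d_i'(QY)_i$, and the clustered standard error is $\SE=\|\widehat S\|/\nw$. A factor such as $G/(G-1)$ can be absorbed in the critical value. Define the linear maps
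\[
 B(\Delta)=\nw(w-u)'\Delta,\qquad \ell_i(\Delta)=d_i'[Q(D\circ\Delta)]_i .
\]
With $\pi_i=\|d_i\|^2/\nw$ and $\bar\eps=G^{-1}\sum_i\eps_i$, the identity $d_i'\onevec=0$ gives
\begin{equation}\label{eq:decomp}
 \nw(\hbeta-\ATT)=B(\Delta)+\sum_jS_j,\qquad
 \widehat S_i=\ell_i(\Delta)+S_i-d_i'\bar\eps-\pi_i\sum_jS_j .
\end{equation}
Thus heterogeneity adds $B^2/\nw^2$ to the mean squared error and $\|\ell\|^2/\nw^2$ to $\E\SE^2$.

\begin{definition}[Bias-to-inflation ratio]
For a linear class of effects $S\subseteq\R^{N_1}$, let $\kappa_S\in[0,\infty]$ be the infimum of all $\kappa\ge0$ such that $|B(\Delta)|\le\kappa\|\ell(\Delta)\|$ for every $\Delta\in S$.
\end{definition}

The quantity to be controlled is the size at cutoff $c$,
\[
 \size_S(c)=\sup_{\Delta\in S}\Pp\bigl(|\hbeta-\ATT|>c\,\SE\bigr).
\]
The supremum runs over the whole subspace, so effects may be arbitrarily large.

\subsection{A Student inequality for biased estimators}

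Write $p_\nu(z)=\Pp(|t_\nu|>z)$, where $\nu$ need not be an integer. For a matrix, $\|\cdot\|$ is the operator norm, and $\tr\Lambda/\|\Lambda\|$ is the effective rank of $\Lambda$. Gaussian laws may be degenerate.

\begin{theorem}[Student inequality under bias]\label{thm:main}
Let $\nu>2$. Let $L$ be Gaussian and independent of $R\sim N(m,\Lambda)$, where $\tr\Lambda\ge\nu\|\Lambda\|$ and $\E L^2\le\E\|R\|^2$. If $z>0$ and
\begin{equation}\label{eq:range}
 z^2\ge\frac{3\nu}{\nu-2},
\end{equation}
then
\begin{equation}\label{eq:student}
 \Pp(|L|>z\|R\|)\le p_\nu(z).
\end{equation}
For every integer $\nu\ge3$ the bound is attained, and for every $z>0$ violating \eqref{eq:range} some admissible pair $(L,R)$ violates \eqref{eq:student}.
\end{theorem}

In applications $L$ is an estimation error and $\|R\|$ is its standard error. The theorem does not require knowing how either second moment divides into bias and variance.

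Condition~\eqref{eq:range} allows two-sided levels up to about $5.8\%$ at $\nu=3$, $7.0\%$ at $\nu=4$, and $8.3\%$ as $\nu\to\infty$. It holds at the $5\%$ level for every $\nu\ge4$. Indeed, \citet{Wallace} shows that $p_\nu(z)\ge\Pp\{Z^2>\nu\log(1+z^2/\nu)\}$ for standard normal $Z$. The $5\%$ critical value therefore satisfies $\nu\log(1+z^2/\nu)\ge3.84$. Condition~\eqref{eq:range} asks only that this quantity be at least $\nu\log\{(\nu+1)/(\nu-2)\}$, which decreases in $\nu$ and equals $3.67$ at $\nu=4$.

Serial correlation generally makes a coefficient and its residual scores dependent. The next result covers that case and reduces to Theorem~\ref{thm:main} when $\rho=0$.

\begin{theorem}[Correlated numerator and denominator]\label{thm:corr}
Let $L\sim N(b,1)$ and $R\sim N(m,\Lambda)$ be jointly Gaussian, and put $\rho=\|\Cov(R,L)\|$. Let $\nu>2$ and $z>0$ satisfy \eqref{eq:range}. If
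\[
 z\rho<1,\qquad \tr\Lambda-\rho^2\ge\nu\|\Lambda\|,\qquad
 1+\frac{(|b|+z^2\rho\|m\|)^2}{1-z^2\rho^2}\le\E\|R\|^2,
\]
then \eqref{eq:student} holds.
\end{theorem}

\subsection{A finite-sample certificate}

Let $s^2=\Var(\sum_iS_i)>0$ and define
\[
 \Lambda=\frac{\Cov(\widehat S)}{s^2},\qquad
 \rho=\frac{\|\Cov(\widehat S,\sum_iS_i)\|}{s^2},\qquad
 \omega=\tr\Lambda-\rho^2 .
\]
By \eqref{eq:decomp}, none of these depends on $\Delta$ or on the scale of the errors.

\begin{theorem}[Certificate at every magnitude of heterogeneity]\label{thm:finite}
Let $\eps$ be Gaussian with any covariance.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\nu>2$, $\omega\ge\nu\|\Lambda\|$, $c>0$ and $c\rho<1$. If
\begin{equation}\label{eq:zc}
 z=c\,\min\left\{\sqrt\omega,\ \frac{\sqrt{1-c^2\rho^2}}{\kappa_S+c^2\rho}\right\}
\end{equation}
satisfies \eqref{eq:range}, then $\size_S(c)\le p_\nu(z)$.
\item If $c<\kappa_S$, then $\size_S(c)=1$. This part does not need normality.
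\item If the $\eps_i$ are independent with a common covariance $\Sigma$, and $\theta_i=d_i'\Sigma d_i/s^2$, then
\[
 \rho=\|\theta-\pi\|,\qquad \omega=1-\frac1G-\|\theta\|^2,\qquad
 \|\Lambda\|\le\max_i\theta_i+\rho^2 .
\]
\end{enumerate}
\end{theorem}

Call the errors \emph{exchangeable} if part (c) applies with $\Sigma=\sigma^2I+\sigma_1^2\onevec\onevec'$. Then $\theta=\pi$ and $\rho=0$, and one may take $\nu=\omega/\max_i\pi_i$. If the level-$\alpha$ Student critical value $z_\nu$ satisfies \eqref{eq:range}, the cutoff
\[
 c=z_\nu\max\{\omega^{-1/2},\kappa_S\}
\]
has size at most $\alpha$. When $\kappa_S\le\omega^{-1/2}$, this is the same cutoff that the theorem gives for constant effects.

The covariance need not be known. In part (c), adding two covariances produces a convex combination of their share vectors $\theta$. The quantities $\rho$, $-\omega$ and $\max_i\theta_i+\rho^2$ are convex in $\theta$. Bounds verified for several covariances therefore hold for all their nonnegative combinations.

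\subsection{The exact threshold with many clusters}

\begin{assumption}[Many clusters]\label{ass:many}
Along a sequence of designs, the clusters are independent, the variables $S_i/s$ satisfy the Lindeberg condition, $\max_i\pi_i\to0$, and $\E\sum_i(d_i'\bar\eps)^2=o(s^2)$.
\end{assumption}

These conditions follow from Assumption~2 of \citet{Halkiewicz}. They allow growing $T$, singleton cohorts and cluster-specific dependence, and they do not restrict $\Delta$.

\begin{theorem}[Necessary and sufficient condition]\label{thm:limit}
Let Assumption~\ref{ass:many} hold, let $c=\Phi^{-1}(1-\alpha/2)\ge\sqrt3$, and suppose $\kappa_S\to\kappa\in[0,\infty]$. If $\kappa>c$, then $\size_S(c)\to1$. If $\kappa<c$, then
\[
 \size_S(c)\to\mathcal A(\kappa):=\sup_{h\ge0}\Pp\bigl(|Z+\kappa h|>c\sqrt{1+h^2}\bigr).
\]
In all cases, $\size_S(c)\to\alpha$ if and only if $\kappa\le1$.
\end{theorem}

At the $5\%$ level, numerical evaluation gives $\mathcal A(\kappa)=0.10$ at $\kappa\approx1.48$. This is the outcome-free counterpart of the five-point tolerance used by \citet{Halkiewicz}.

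\subsection{Which classes can be certified}

Let $S_{\mathrm{coh}}$ contain the effects that are constant within adoption cohorts, and $S_{\mathrm{unit}}$ those that are constant within units. Let $S_{\mathrm{gt}}$ contain the effects that are constant within cohort-by-period cells, and put $S_{\mathrm{all}}=\R^{N_1}$.

\begin{proposition}[Structure of the ratio]\label{prop:kappa}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\kappa_S=\min\{\|x\|: x\in\R^G,\ x'\ell(\Delta)=B(\Delta)\text{ for all }\Delta\in S\}$, with $\min\emptyset=\infty$.
\item $\kappa_{\mathrm{unit}}=\kappa_{\mathrm{coh}}$ and $\kappa_{\mathrm{all}}=\kappa_{\mathrm{gt}}$.
\item For $S\subseteq S_{\mathrm{gt}}$, replicating every unit $K$ times multiplies $\kappa_S$ by $\sqrt K$.
\item If there are at least three adoption dates, then $\kappa_{\mathrm{gt}}=\infty$.
\end{enumerate}
\end{proposition}

Part (a) reduces computation to least squares. Part (c) explains why $\kappa_S$ plays no role when a fixed adoption pattern is replicated indefinitely. Theorem~\ref{thm:limit} should be read as an approximation that holds across designs. Part (d) says that some dynamic profile biases the coefficient while leaving every residual score unchanged. For that class the standard error itself has to change.

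\begin{proposition}[Unrestricted heterogeneity]\label{prop:repair}
Let the errors be Gaussian and exchangeable, with $\omega>0$ and $\nu=\omega/\max_i\pi_i$. Let $\widehat\ATT$ be a linear estimator that is unbiased for all fixed effects and all $\Delta$. Put
\[
 \widehat V=\frac{\SE^2}{\omega}+(\hbeta-\widehat\ATT)^2,\qquad
 \tau^2=\frac{\Var\widehat\ATT}{\Var\hbeta}-1,\qquad
 \nu_+=\frac{1+\tau^2}{1/\nu+\tau^2}.
\]
If $\nu_+>2$ and $z\ge\sqrt{3\nu_+/(\nu_+-2)}$, then $\Pp(|\hbeta-\ATT|>z\widehat V^{1/2})\le p_{\nu_+}(z)$ for every $\Delta\in\R^{N_1}$.
\end{proposition}

Here $\tau^2$ is a design quantity. We do not claim that this interval is shorter than one centered at $\widehat\ATT$.

\begin{framed}
\noindent\textbf{Outcome-free audit.}
\begin{enumerate}[nosep]
\item Choose the class $S$ and compute $\kappa_S$ from the adoption dates.
\item If $\kappa_S$ exceeds the reported cutoff, the test has size one over $S$.
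\item Otherwise bound $\omega$, $\rho$ and $\|\Lambda\|$ over the covariances to be allowed.
\item Compute $z$ from \eqref{eq:zc}, check \eqref{eq:range}, and report $p_\nu(z)$.
\end{enumerate}
\end{framed}

\section{Applications and design verdicts}\label{sec:apps}

We revisit the two designs in \citet{Halkiewicz} whose weights are all positive. Only adoption counts are used. Appendix~\ref{app:construction} gives the calculations.

\subsection{Castle doctrine: a certificate for every state-specific profile}

The panel of \citet{ChengHoekstra} has $50$ states and $11$ years. Its five cohorts contain $1$, $13$, $4$, $2$ and $1$ states. For this design
\[
 \kappa_{\mathrm{unit}}=\kappa_{\mathrm{coh}}<0.66 ,
\]
well below the threshold in Theorem~\ref{thm:limit}.

For a finite-sample statement, let the errors be Gaussian and identically distributed across independent states. Let each be the sum of a state effect, white noise and a random walk, with arbitrary variances. Throughout this family $\omega\ge0.954$, $\rho\le0.038$ and $\|\Lambda\|\le0.0402$. Theorem~\ref{thm:finite} with $\nu=23$ and $c=2.12$ gives $z\ge2.07$, and hence size at most $5\%$.

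With the usual $G/(G-1)$ variance correction, this cutoff is $2.10$; the customary $t_{49}$ cutoff is $2.01$. The guarantee holds however much the effects differ across states. It applies to every outcome whose errors lie in the family, and the two singleton cohorts cause no difficulty. It does not extend to $S_{\mathrm{gt}}$, by Proposition~\ref{prop:kappa}(d).

\subsection{Minimum wages: no outcome-free certificate}

The county panel of \citet{CS} has seven years. Its cohorts of $100$, $223$ and $584$ counties are treated for four, two and one periods, and $1{,}377$ counties are never treated. The profile equal to one on the first cohort and zero elsewhere has $|B|/\|\ell\|=4.46$. With county clustering, the conventional test therefore has size one even over cohort effects. In this design any guarantee for that test must use information about the effects.

\section{Interpretation and use}\label{sec:use}

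The two design statistics are complementary. $\Gamma$ measures bias per unit of effect dispersion, and it becomes useful once that dispersion is bounded. $\kappa_S$ measures bias per unit of standard-error inflation, and it tells the researcher whether such a bound is needed.

When a bound is needed, Theorem~\ref{thm:main} still handles finitely many clusters. Suppose the errors are Gaussian and exchangeable and the standardized shift satisfies $|B|/s\le\bar\eta$. Then the rejection probability at cutoff $c$ is at most $p_\nu\bigl(c\sqrt{\omega/(1+\bar\eta^2)}\bigr)$, provided the argument satisfies \eqref{eq:range}.

The inequality also applies to other sources of bias. Suppose an effect estimate and $\nu\ge3$ placebo estimates are independent and Gaussian with a common unknown variance. Suppose the bias of the effect estimate is at most the root mean square of the placebo biases, a quadratic version of the relative-magnitude restriction of \citet{RambachanRoth}. Use the root mean square of the placebo estimates as the standard error. Theorem~\ref{thm:main} shows that the ordinary $95\%$ $t_\nu$ interval is then valid, whatever the size of the biases.

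The finite-sample results assume normality, and the condition in Theorem~\ref{thm:finite}(a) is only sufficient. Its degrees of freedom can be conservative when one cluster has unusually high leverage. Necessity of $\kappa_S\le1$ is a many-cluster statement. All the TWFE results maintain parallel trends.

\section{Conclusion}

At conventional levels, Student's bound does not require an unbiased estimator. It is enough that the squared standard error cover the mean squared error in expectation, and Theorem~\ref{thm:main} gives the exact range of cutoffs for which this holds. For TWFE, whether the clustered standard error grows enough to cover the bias depends only on the adoption dates and the class of effects. Some designs can therefore be certified before any outcome is observed, while others have size one over the same class.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Reductions for Theorem~\ref{thm:main}}

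Notation in Sections A.1--A.5 is separate from the panel notation. The case $L=0$ is trivial. Otherwise, rescale $(L,R)$ and change the sign of $L$ if needed, so that $L=L_v\sim N(\sqrt v,1-v)$ with $v\in[0,1]$.

The event $\{|L|>z\|R\|\}$ is open, so an upper bound on its probability passes to weak limits. We may therefore assume $v<1$. We may also pad $R$ to dimension at least $\nu$ and replace $\Lambda$ by $\Lambda+\epsilon I$, which preserves the hypotheses. Shrinking $R$ only enlarges the event, so we may assume $\E\|R\|^2=1$.

Put $\mu=z^2$ and $U=\|zR\|^2$, so that $\E U=\mu$. The comparison variable is $U_0=\mu\chi^2_\nu/\nu$, independent of $L$. It has distribution function $F_0$ and density
\begin{equation}\label{eq:f0}
 f_0(x)=Cx^{k\xi}e^{-kx},\qquad k=\frac{\nu}{2\mu},\qquad \xi=\mu-\frac1k=\frac{\mu(\nu-2)}{\nu}.
\end{equation}
Condition~\eqref{eq:range} says exactly that $\xi\ge3$. Define
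\[
 P(v)=\Pp(L_v^2>U_0)=\E F_0(L_v^2),\qquad\text{so that }P(0)=p_\nu(z).
\]
We first bound the cost of replacing $U$ by $U_0$. We then show that $P(0)-P(v)$ is at least that cost.

\subsection{Gamma comparison for noncentral quadratic forms}

\begin{lemma}[Kernel bound]\label{lem:kernel}
Let $X\sim N(m,A)$ with $A$ positive definite and $\tr A\ge\nu\|A\|$. Let $U=\|X\|^2$ have mean $\mu$ and density $f$, and put $g(x)=\E[(\mu-U)\mathbf 1\{U\le x\}]$. Then
\[
 g(x)\le\frac{2\mu}{\nu}\,xf(x)\qquad\text{for all }x>0 .
\]
\end{lemma}

\begin{proof}
Rotate so that $A=\diag(a_j)$, and put $a=\tr A/\nu\ge\max_ja_j$. Let $E_j$ denote convolution with the exponential density of mean $2a_j$. It multiplies Laplace transforms by $e_j(s)=(1+2a_js)^{-1}$. All functions below are continuous on $(0,\infty)$, so identities between transforms hold pointwise.

The transform of $f$ is $\widehat f=\prod_je_j^{1/2}\exp(-m_j^2se_j)$, and $-\widehat f'=\sum_j(a_je_j+m_j^2e_j^2)\widehat f$. Hence
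\begin{equation}\label{eq:xf}
 xf(x)=\sum_jy_j(x),\qquad y_j:=a_jE_jf+m_j^2E_j^2f\ \ge\ a_jE_jf .
\end{equation}
The transform of $g$ is $(\mu\widehat f+\widehat f')/s$. Using $\mu=\sum_j(a_j+m_j^2)$ and $(1-e_j)/s=2a_je_j$, we get
\begin{equation}\label{eq:g}
 \tfrac12g=\sum_ja_jy_j+\Psi,\qquad \Psi:=\sum_ja_jm_j^2E_jf .
\end{equation}
Next, $\E[m'Xe^{-sU}]=\sum_jm_j^2e_j\widehat f$. By Cauchy--Schwarz,
\begin{equation}\label{eq:N}
 N(x):=\sum_jm_j^2E_jf(x)=\E[m'X\mid U=x]\,f(x)\le\|m\|\sqrt x\,f(x).
\end{equation}
A convolution evaluated at $x$ involves only arguments below $x$. So also $E_iN(x)\le\|m\|\sqrt x\,E_if(x)$ for every $i$.

We claim that
\begin{equation}\label{eq:claim}
 \Psi(x)\le\frac{\|m\|^2}{\nu}xf(x)+\sum_i(a-a_i)y_i(x).
\end{equation}
If $\|m\|\sqrt x\ge a\nu$, then \eqref{eq:N} gives $\Psi\le aN\le a\|m\|\sqrt xf\le\|m\|^2xf/\nu$, and the claim holds.

Suppose instead that $\|m\|\sqrt x<a\nu$. The identity $a_je_j-a_ie_i=(a_j-a_i)e_ie_j$ gives, for all $i$ and $j$,
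\[
 a_jE_jf\le a_iE_if+(a-a_i)E_iE_jf .
\]
Multiply by $m_j^2$ and sum over $j$. For each $i$ this yields
\[
 \Psi\le\bigl\{a_i\|m\|^2+(a-a_i)\|m\|\sqrt x\bigr\}E_if
 \le a\bigl\{\|m\|^2+\nu(a-a_i)\bigr\}E_if .
\]
Average over $i$ with the weights $a_i/(a\nu)$, which sum to one, and apply \eqref{eq:xf}. This proves \eqref{eq:claim}.

Substituting \eqref{eq:claim} into \eqref{eq:g} gives $g/2\le(a+\|m\|^2/\nu)xf=\mu xf/\nu$.
\end{proof}

We apply the lemma to $X=zR$. Let $g_0(x)=\E[(\mu-U_0)\mathbf 1\{U_0\le x\}]$. Since $(xf_0)'=k(\mu-x)f_0$, we have $g_0=xf_0/k$. Both $g$ and $g_0$ are nonnegative and vanish at $0$ and $\infty$.

\begin{lemma}[Truncated means]\label{lem:order}
$g\le g_0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $r=g/g_0$. Lemma~\ref{lem:kernel} says that $f-rf_0\ge0$, and differentiation gives
\[
 r'=(\mu-x)(f-rf_0)/g_0 .
\]
Hence $0\le r\le r(\mu)$. For $x<\mu$ we have $g_0\ge(\mu-x)F_0$, and therefore $(rF_0)'\le f$. For $x>\mu$ we have $g_0=\E[(U_0-\mu)\mathbf 1\{U_0>x\}]\ge(x-\mu)(1-F_0)$, and therefore $-\{r(1-F_0)\}'\le f$. Integrate the first inequality over $(0,\mu)$ and the second over $(\mu,\infty)$. Their sum is $r(\mu)\le1$.
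\end{proof}

\begin{lemma}[Cost of replacing the denominator]\label{lem:cost}
Let $\xi\ge3$. If $v\le4/5$, then $\Pp(L_v^2>U)\le P(v)$. For every $v<1$,
\[
 \Pp(L_v^2>U)\le P(v)+\frac{kf_0(1)\,v^{2+2k}}{(1+2k)^2(2+2k)} .
\]
\end{lemma}

\begin{proof}
Let $H(x)=\Pp(L_v^2>x)$ and $h=-H'$. Put
\[
 \varphi(x)=\frac{H(x)-H(\mu)}{\mu-x}=\int_0^1h\bigl(x+r(\mu-x)\bigr)\,dr .
\]
This function is smooth and bounded on $(0,\infty)$. Since $g'=(\mu-x)f$, integration by parts gives $\E H(U)=H(\mu)-\int g\varphi'$. The same holds for $U_0$ and $g_0$. By Lemma~\ref{lem:order},
\begin{equation}\label{eq:cost}
 \Pp(L_v^2>U)-P(v)=\int_0^\infty(g_0-g)\varphi'\le\int_0^\infty g_0\,(\varphi')_+ .
\end{equation}

Set $y=\sqrt{x/(1-v)}$ and $\eta=\sqrt{v/(1-v)}$. Then $h$ is proportional to $y^{-1}e^{-y^2/2}\cosh(\eta y)$. Its logarithmic derivative in $y$ is at most $\eta-y-1/y$. If $v\le4/5$, then $\eta\le2$, so $h$ and $\varphi$ are nonincreasing everywhere. This proves the first assertion.

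For any $v$, the same bound shows that $h$ is nonincreasing on $[v,\infty)$. Since $\mu>v$, so is $\varphi$. For $x<v$ we have $\mu-x\ge2+1/k$, and thus
\[
 \varphi'=\frac{\varphi-h}{\mu-x}\le\frac1{(\mu-x)^2}\le\frac{k^2}{(1+2k)^2}.
\]
For $x\le1$, the inequality $1-x\le-\log x$ gives
\[
 f_0(x)=f_0(1)x^{k\xi}e^{k(1-x)}\le f_0(1)x^{2k}.
\]
Insert these two bounds and $g_0=xf_0/k$ in \eqref{eq:cost}, and integrate over $(0,v)$.
\end{proof}

\subsection{Trading variance for bias in the numerator}

\begin{lemma}[Gain from bias]\label{lem:gain}
If $\xi\ge3$, then for $0<v<1$,
\[
 -P'(v)\ge\frac{4kf_0(1)}{1+2k}\cdot\frac{v^{2+2k}}{3-2v}.
\]
If $\xi<3$, then $P'(v)>0$ for all sufficiently small $v>0$.
\end{lemma}

\begin{proof}
Put $\sigma^2=1-v$ and $\zeta=v/\sigma^2$. Then $L_v^2$ has the law of $\sigma^2\chi^2_{1+2J}$, where $J$ is Poisson with mean $\zeta/2$ and probabilities $q_j$. Define
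\[
 c_j=\E f_0(\sigma^2\chi^2_{3+2j}),\qquad I=\sum_jq_jc_j,\qquad I_+=\sum_jq_jc_{j+1}.
\]
Note that $\sum_j2jq_jc_j=\zeta I_+$.

\emph{Step 1: the derivative.} We use the chi-square identities
\begin{align*}
 \E F_0(\sigma^2\chi^2_{n+2})-\E F_0(\sigma^2\chi^2_n)&=2\sigma^2\E f_0(\sigma^2\chi^2_{n+2}),\\
 \partial_{\sigma^2}\E F_0(\sigma^2\chi^2_n)&=n\E f_0(\sigma^2\chi^2_{n+2}).
\end{align*}
They show that the partial derivatives of $\E F_0(\sigma^2\chi^2_{1+2J})$ in $\zeta$ and $\sigma^2$ are $\sigma^2I$ and $I+\zeta I_+$. Since $d\zeta/dv=\sigma^{-4}$ and $\sigma^{-2}=1+\zeta$,
\begin{equation}\label{eq:deriv}
 -P'(v)=\zeta(I_+-I).
\end{equation}
A gamma integral using \eqref{eq:f0} gives
\begin{equation}\label{eq:ratio}
 \frac{c_{j+1}}{c_j}=\frac1{1+2k\sigma^2}\left(1+\frac{2k\xi}{3+2j}\right).
\end{equation}
As $v\to0$, it follows that $I_+/I\to(3+2k\xi)/(3+6k)$. This proves the assertion for $\xi<3$. Assume $\xi\ge3$ from now on.

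\emph{Step 2: the ratio $I_+/I$.} Let $y=\zeta I_+/I$ and $\delta=y-\zeta$, so that $-P'(v)=\delta I$. Under the probabilities $q_jc_j/I$, the mean of $2j$ is $y$ and the mean of $c_{j+1}/c_j$ is $I_+/I$. Jensen's inequality applied to \eqref{eq:ratio} gives
\[
 y(1+2k\sigma^2)\ge\zeta\left(1+\frac{6k}{3+y}\right).
\]
Put $d=3-2v=\sigma^2(3+\zeta)$. Rearranging, and then using the tangent line of $1/x$ at $d$, we obtain
\[
 \delta(1+2k\sigma^2)+2kv\ge\frac{6kv}{d+\sigma^2\delta}\ge\frac{6kv}{d}-\frac{6kv\sigma^2\delta}{d^2}.
\]
Thus $\delta\,(1+2k\sigma^2+6kv\sigma^2/d^2)\ge4kv^2/d$. Since $d^2=(1+2\sigma^2)^2\ge3\sigma^2$, the bracket is at most $1+2k$. Hence
\begin{equation}\label{eq:delta}
 \delta\ge\frac{4kv^2}{(1+2k)(3-2v)} .
\end{equation}

\emph{Step 3: the level $I$.} We have $I=\E f_0(W)$, where $W=\sigma^2\chi^2_{3+2J}$ has mean $3-2v$. We show that $\E\log W\ge0$.

Let $\psi(\zeta)=\E\log\chi^2_{3+2J}$. Because $\E\log\chi^2_{n+2}-\E\log\chi^2_n=2/n$, we have $\psi'(\zeta)=\E(3+2J)^{-1}$. Consequently
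\[
 (1+\zeta)\psi'(\zeta)=\E\frac1{3+2J}+\E\frac{2J}{1+2J}\le1 .
\]
So $\E\log W=\psi(\zeta)-\log(1+\zeta)$ is nonincreasing in $\zeta$. The variable $\chi^2_{3+2J}$ is the squared norm of a standard normal vector in $\R^3$ shifted by a vector of length $\sqrt\zeta$. Since $\log\|\cdot\|^2$ is subharmonic on $\R^3$, we have $\psi(\zeta)\ge\log\zeta$. The limit of $\E\log W$ as $\zeta\to\infty$ is therefore nonnegative, and so $\E\log W\ge0$ for all $\zeta$.

Jensen's inequality now gives
\[
 I\ge C\exp(k\xi\E\log W-k\E W)\ge f_0(1)e^{-2k(1-v)}\ge f_0(1)v^{2k}.
\]
Multiplying by \eqref{eq:delta} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $v\le4/5$, Lemmas~\ref{lem:cost} and~\ref{lem:gain} give $\Pp(L_v^2>U)\le P(v)\le P(0)$.

Let $v>4/5$. The density proportional to $x^{2+2k}$ on $(0,v)$ has mean at least $3v/4$, and $1/(3-2x)$ is increasing and convex. By Lemma~\ref{lem:gain} and Jensen's inequality,
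\[
 P(0)-P(v)\ge\frac{kf_0(1)v^{2+2k}}{(1+2k)(3+2k)}\cdot\frac{4v}{3-3v/2}
 \ge\frac{16}{9}\cdot\frac{kf_0(1)v^{2+2k}}{(1+2k)(3+2k)} .
\]
Now $(1+2k)(2+2k)\ge\frac23(3+2k)$ and $\frac{16}9\cdot\frac23>1$. The last display therefore exceeds the cost in Lemma~\ref{lem:cost}. Again $\Pp(L_v^2>U)\le P(0)=p_\nu(z)$.

For integer $\nu$, take $R\sim N(0,I_\nu/\nu)$ and $L=L_v$. The rejection probability is exactly $P(v)$, so $v=0$ attains the bound. If \eqref{eq:range} fails, then $\xi<3$, and Lemma~\ref{lem:gain} gives $P(v)>P(0)$ for small $v>0$. \qed

\subsection{Proof of Theorem~\ref{thm:corr}}

We apply a hyperbolic rotation that preserves the rejection event and removes the correlation. Let $\gamma=\Cov(R,L)$, so that $\Lambda\succeq\gamma\gamma'$. For $\lambda>0$,
\[
 0\le z^2\gamma'(\lambda I+z^2\Lambda)^{-1}\gamma\le\frac{z^2\rho^2}{\lambda+z^2\rho^2}.
\]
By the intermediate value theorem, the middle expression equals $1-\lambda$ for some $\lambda\in[1-z^2\rho^2,1]$. Fix this $\lambda$ and put $e=z(\lambda I+z^2\Lambda)^{-1}\gamma$. Then $ze'\gamma=1-\lambda$, and
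\[
 1-\lambda-\lambda\|e\|^2=z^2e'\Lambda e\ge(ze'\gamma)^2=(1-\lambda)^2 .
\]
Hence $\|e\|^2\le1-\lambda\le z^2\rho^2<1$. Define
\[
 \widetilde L=\frac{L-ze'R}{\sqrt{1-\|e\|^2}},\qquad
 \widetilde R=(I-ee')^{-1/2}(zR-eL).
\]
Splitting $R$ into components parallel and orthogonal to $e$ verifies the algebraic identity
\begin{equation}\label{eq:boost}
 \widetilde L^2-\|\widetilde R\|^2=L^2-z^2\|R\|^2 .
\end{equation}
It remains to check the hypotheses of Theorem~\ref{thm:main} for $(\widetilde L,\widetilde R/z)$.

\emph{Independence.} We have
\[
 \Cov(zR-eL,\ L-ze'R)=(z\gamma-z^2\Lambda e)-e(1-ze'\gamma)=\lambda e-\lambda e=0 .
\]

\emph{Second moments.} We have $\Var(L-ze'R)=1-2(1-\lambda)+z^2e'\Lambda e=\lambda(1-\|e\|^2)$, so $\Var\widetilde L=\lambda\le1$. Also $|\E\widetilde L|\le(|b|+z^2\rho\|m\|)/\sqrt{1-z^2\rho^2}$. The last hypothesis thus gives $\E\widetilde L^2\le\E\|R\|^2$, and it also gives $\E L^2\le\E\|R\|^2$. By \eqref{eq:boost},
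\[
 \E\|\widetilde R\|^2\ge\E\widetilde L^2+(z^2-1)\E\|R\|^2\ge z^2\E\widetilde L^2 .
\]

\emph{Effective rank.} Write the centered versions of $L,R,\widetilde L,\widetilde R$ as $a'Z$, $CZ$, $\widetilde a'Z$, $\widetilde CZ$, with $Z$ a standard normal vector. Identity~\eqref{eq:boost} also holds for the centered variables, so
\[
 \widetilde a\widetilde a'-\widetilde C'\widetilde C=aa'-z^2C'C\succeq-z^2\|\Lambda\|I .
\]
Independence means $\widetilde C\widetilde a=0$. Hence $\widetilde\Lambda=\Cov(\widetilde R)$ satisfies $\|\widetilde\Lambda\|\le z^2\|\Lambda\|$. Taking traces gives
\[
 \tr\widetilde\Lambda=z^2\tr\Lambda-(1-\lambda)\ge z^2(\tr\Lambda-\rho^2)\ge\nu\|\widetilde\Lambda\|.
\]
Theorem~\ref{thm:main} and \eqref{eq:boost} now give \eqref{eq:student}. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

(a) Put $L=\nw(\hbeta-\ATT)/s$ and $R=(c/z)\widehat S/s$. The test rejects exactly when $|L|>z\|R\|$. By \eqref{eq:decomp}, $\Var L=1$, and the means $b=\E L$ and $m=\E R$ satisfy $|b|\le\kappa_S(z/c)\|m\|$.

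The parameter $\rho$ of Theorem~\ref{thm:corr} equals $\rho_R=c\rho/z$ for this pair. Thus $z\rho_R<1$, and the rank condition is $\omega\ge\nu\|\Lambda\|$. By \eqref{eq:zc}, $\tr\Cov(R)\ge c^2\omega/z^2\ge1$ and
\[
 \frac{|b|+z^2\rho_R\|m\|}{\sqrt{1-z^2\rho_R^2}}
 \le\frac zc\cdot\frac{\kappa_S+c^2\rho}{\sqrt{1-c^2\rho^2}}\,\|m\|\le\|m\| .
\]
So Theorem~\ref{thm:corr} applies for every $\Delta\in S$.

(b) Choose $\Delta\in S$ with $|B(\Delta)|>c\|\ell(\Delta)\|$. Replace it by $K\Delta$ and let $K\to\infty$. The noise terms in \eqref{eq:decomp} do not change, so the rejection probability tends to one.

(c) Let $V_i=d_i'(\eps_i-\bar\eps)/s$, and let $\mathcal K$ have entries $d_i'\Sigma d_j/s^2$. This matrix is positive semidefinite with trace one. We have $\Cov(V)=\diag(\theta)-\mathcal K/G$. Since $\sum_jd_j=0$, we also have $\Cov(V,\sum_jS_j/s)=\theta$. By \eqref{eq:decomp}, $\Cov(\widehat S,\sum_jS_j)/s^2=\theta-\pi$ and
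\[
 \Lambda=\diag(\theta)-\mathcal K/G-\theta\theta'+(\theta-\pi)(\theta-\pi)' .
\]
The three formulas follow. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Take any sequence of effects, and put $b=B(\Delta)/s$, $m=\ell(\Delta)/s$ and $h=\|m\|$. Let $V=(S_i/s)_i$. The Lindeberg condition implies $\sum_iV_i\Rightarrow Z$, $\|V\|^2\to_p1$ and $\max_i\Var V_i\to0$. In particular, $\Var(m'V)\le h^2\max_i\Var V_i$ is negligible relative to $1+h^2$.

Since $\|\pi\|^2\le\max_i\pi_i$, Assumption~\ref{ass:many} and \eqref{eq:decomp} give $\|\widehat S/s-m-V\|\to_p0$. Therefore, whether or not $h$ is bounded,
\begin{equation}\label{eq:tstat}
 \frac{\hbeta-\ATT}{\SE}=\frac{b+\sum_iV_i}{\sqrt{1+h^2}}\,\{1+o_p(1)\}.
\end{equation}

The case $\kappa>c$ follows from Theorem~\ref{thm:finite}(b). Let $\kappa<c$ and $\Delta\in S$, so that $|b|\le\kappa_Sh$. Along a subsequence with $h\to\infty$, the statistic is at most $\kappa+o_p(1)$ in absolute value, and the rejection probability vanishes. Along a subsequence on which $(b,h)$ converges, the limiting rejection probability is at most $\mathcal A(\kappa)$. Hence $\limsup\size_S(c)\le\mathcal A(\kappa)$.

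Conversely, let $0<\kappa<\infty$ and fix $h\ge0$. Rescaling a profile that attains $\kappa_S$ gives this value of $h$ with $|b|=\kappa_Sh$. By \eqref{eq:tstat}, $\liminf\size_S(c)\ge\mathcal A(\kappa)$. For $\kappa=0$ the same bound follows from $\Delta=0$, because $\mathcal A(0)=\alpha$.

If $\kappa\le1$, apply Theorem~\ref{thm:main} with $L=Z+\kappa h$ and the constant $R=\sqrt{1+h^2}$. For $c>\sqrt3$, letting $\nu\to\infty$ bounds the rejection probability by $\alpha$. Continuity extends this to $c=\sqrt3$. Since $h=0$ gives equality, $\mathcal A(\kappa)=\alpha$. If $1<\kappa<\infty$, the expansion
\[
 \Pp\bigl(|Z+\kappa h|>c\sqrt{1+h^2}\bigr)=\alpha+c\,\phi(c)(\kappa^2-1)h^2+O(h^4)
\]
shows that $\mathcal A(\kappa)>\alpha$. With the lower bound above, this also covers $\kappa=c$. \qed

\subsection{Proofs of Propositions~\ref{prop:kappa} and~\ref{prop:repair}}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
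(a) The ratio is finite exactly when $B$ vanishes on $S\cap\ker\ell$. In that case $B$ defines a linear functional on $\ell(S)$ with norm $\kappa_S$. Its representing vector in $\ell(S)$ is the unique shortest feasible $x$.

(b) Permuting the effects of units within a cohort leaves $B$ unchanged and permutes the coordinates of $\ell$. Averaging over these permutations therefore preserves $B$ and does not increase $\|\ell\|$. The average maps $S_{\mathrm{unit}}$ onto $S_{\mathrm{coh}}$ and $S_{\mathrm{all}}$ onto $S_{\mathrm{gt}}$.

(c) Replication leaves each $d_i$ and each $\ell_i$ unchanged. It multiplies $B$ by $K$ and $\|\ell\|$ by $\sqrt K$.

(d) Suppose $\kappa_{\mathrm{gt}}<\infty$. By (a) and (b), there is a shortest feasible $x$ for $S_{\mathrm{all}}$. By uniqueness it is constant within cohorts, counting any never-treated units as one cohort. Write $x\circ\Dt$ for the array $x_i\Dt_{it}$. Feasibility says that $Q(x\circ\Dt)=\Dt-\nw/N_1$ on treated cells.

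Put $y_i=1+x'\pi-x_i$. Then $M(y\circ\Dt)=\Dt-Q(x\circ\Dt)$, and so
\begin{equation}\label{eq:blind}
 y_i\Dt_{it}-\frac1G\sum_jy_j\Dt_{jt}=\frac{\nw}{N_1}\qquad\text{on every treated cell.}
\end{equation}
Let cohort $a$ adopt before cohort $b$, and let $n_b$ be the size of $b$. In the period when $b$ adopts, $\Dt_{jt}$ changes by $\mathbf 1\{j\in b\}-n_b/G$. Cohort $a$ is treated both before and after this change. Differencing \eqref{eq:blind} gives $y_a+y_b=\bar y$, where $\bar y$ is the mean over all units.

With three or more adoption dates, it follows that every treated cohort has $y=\bar y/2$. The values $\Dt_{iT}$ differ across treated cohorts, so \eqref{eq:blind} at $t=T$ forces $\bar y=0$. Then $y$ vanishes on the treated cohorts, and hence on the never-treated cohort too. This contradicts \eqref{eq:blind}, since $\nw>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
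Write $\widehat\ATT=a'Y$. Unbiasedness gives $Ma=a$ and $a'D=1$. Hence $\Cov(\widehat\ATT,\hbeta)=\sigma^2a'\Dt/\nw=\Var\hbeta$. It follows that
\[
 R=\bigl(\widehat S/\sqrt\omega,\ \nw(\hbeta-\widehat\ATT)\bigr)\big/s
\]
is independent of $L=\nw(\hbeta-\ATT)/s$. Its last coordinate has mean $\E L$ and variance $\tau^2$. Thus $\tr\Cov(R)=1+\tau^2$ and $\E\|R\|^2\ge\E L^2$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so $\|\Cov(R)\|\le1/\nu+\tau^2$. Apply Theorem~\ref{thm:main} with $\nu_+$.
\end{proof}

\section{Application construction}\label{app:construction}

Let cohort $g$ contain $n_g$ units, each treated for $T_g$ periods. Put
\[
 C_{gh}=\min(T_g,T_h)-\frac{T_gT_h}{T},\qquad e_g=C_{gg}-\frac1G\sum_hn_hC_{gh},
\]
so that $\nw=\sum_gn_ge_g$. Consider a unit effect of one on a single unit $j$ of cohort $g$. It produces
\[
 B=e_g-\frac{\nw T_g}{N_1},\qquad \ell_i=e_g\mathbf 1\{i=j\}-\frac{d_i'D_j}{G}-\pi_ie_g .
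\]
Summing over the first cohort gives the minimum-wage ratio in Section~\ref{sec:apps}.

For an upper bound on $\kappa_{\mathrm{unit}}$, take $x$ constant within cohorts with $\sum_ix_i=0$ and
\begin{equation}\label{eq:system}
 e_gx_g-\frac1G\sum_hn_hC_{gh}x_h=e_g-\frac{\nw T_g}{N_1}\qquad\text{for each treated cohort }g.
\end{equation}
Summing \eqref{eq:system} over treated units gives $x'\pi=0$. So $x$ is feasible in Proposition~\ref{prop:kappa}(a).

Table~\ref{tab:castle} lists the solution for the castle-doctrine design, where $N_1=95$ and $\nw=34.7127$. Its norm is $0.658$. These cohort counts reproduce the values $\Gamma_{\mathrm{coh}}=0.142$ and $\Gamma=0.211$ reported by \citet{Halkiewicz}.

\begin{table}[htbp]\centering
\caption{Castle-doctrine design quantities, per state}\label{tab:castle}
\begin{tabular}{rrrrrr}
\toprule
$T_g$ & $n_g$ & $e_g$ & $x_g$ & $\theta$, white noise & $\theta$, random walk\\
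\midrule
6 & 1 & 1.8636 & $-0.1884$ & 0.04013 & 0.03396\\
5 & 13 & 1.7109 & $-0.0813$ & 0.03133 & 0.03244\\
4 & 4 & 1.6364 & $0.1052$ & 0.03227 & 0.02611\\
3 & 2 & 1.4600 & $0.2556$ & 0.03259 & 0.01660\\
2 & 1 & 1.1418 & $0.3698$ & 0.02997 & 0.00735\\
0 & 29 & 0 & $-0.0019$ & 0.01132 & 0.01377\\
\bottomrule
\end{tabular}
\end{table}

Under white noise, $\theta=\pi$. Under a random walk, $\theta_i$ is proportional to $\sum_r(\sum_{t\ge r}\Dt_{it})^2$. A state effect contributes nothing, because $d_i'\onevec=0$. The triple $(\omega,\rho,\max_i\theta_i+\rho^2)$ equals $(0.9547,0,0.0401)$ under white noise and $(0.9563,0.0374,0.0354)$ under a random walk. Convexity gives the bounds used in Section~\ref{sec:apps} for every mixture.

\end{document}
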